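\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=brown,citecolor=teal]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\VDC}{\mathrm{VDC}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\src}{\mathsf{in}}
\newcommand{\snk}{\mathsf{out}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Deciding the Convex Order is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

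\maketitle

\begin{abstract}
The Variational Dominance Criterion (VDC) measures by how much one probability measure fails to dominate another in the convex order, and neural surrogates of it are used to train generative models under dominance constraints. We determine the computational complexity of the criterion itself. Given two generators with outputs in $[-1,1]^d$, it is PSPACE-complete to distinguish exact dominance from a VDC of at least $d^{1/2-\delta}$, although the VDC never exceeds $2\sqrt d$. The problem stays PSPACE-hard when one measure is the standard Gaussian and the other has an explicit log-concave density with condition number arbitrarily close to one. For the same measures, total variation can be estimated in randomized polynomial time. We also construct one sequence of such densities, far from being dominated by the Gaussian, for which convex critics of polynomial size can detect the violation if and only if PSPACE has polynomial-size circuits. Hardness extends to the Choquet-Toland distance, to multivariate second-order dominance and to Blackwell's comparison of experiments.
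\end{abstract}

\section{Introduction}

The convex order expresses that one probability measure is more dispersed than another. It governs the existence of martingales with given marginals \citep{strassen} and the comparison of statistical experiments \citep{blackwell}. On the real line it is checked by comparing integrated distribution functions. \citet{dsm} asked for a characterization that remains tractable in high dimension, so that dominance constraints could be imposed on implicit generative models. They introduced the \emph{Variational Dominance Criterion} (VDC), the largest violation of dominance that a convex Lipschitz critic can exhibit, and they optimize it over input convex maxout networks (ICMNs). This surrogate can be estimated at a parametric rate. It is only a lower bound on the VDC, and they left open whether it, or any other tractable quantity, faithfully reflects the order.

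Later work developed transport characterizations and statistical tests of the convex order \citep{wiesel,kim}, the latter building on the Wasserstein projections of \citet{alfonsi}. The general methods operate on discretizations whose size is exponential in the dimension. On the negative side, exact membership in the Chow polytope is \#P-hard \citep{gnr}, and this amounts to comparing a two-point measure with the uniform measure on $\{\pm1\}^d$. There are also lower bounds on the depth and size with which input convex networks \citep{amos} represent given functions \citep{hertrich,bakaev}. These results concern exact comparisons or particular architectures. They leave room for an approximate test, or for a better class of critics.

We show that, under standard complexity assumptions, neither exists. Deciding the convex order between generative models is complete for $\PSPACE$, the class of problems solvable with polynomial memory, even if every violation is promised to be of almost maximal order. For comparison, deciding whether two generators are close or far in total variation is complete for statistical zero knowledge \citep{sahai}, a class inside the second level of the polynomial hierarchy. The contrast is sharper for explicit, well-conditioned log-concave densities: there total variation is easy to estimate, and the convex order is still $\PSPACE$-hard.

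The closest results of this type concern problems whose definition already involves interaction or time. The value of a no-signaling two-prover game is $\PSPACE$-complete to approximate \citep{ikm,ito}, and so is the causal transport distance between two programs \citep{causal}. The convex order involves only two measures and a single martingale step. The main idea of this paper is that one such step can enforce all the rounds of an interactive proof simultaneously.

After fixing the computational model in Section~\ref{sec:model}, we state the completeness theorem in Section~\ref{sec:vdc} and its Gaussian version in Section~\ref{sec:gauss}. Section~\ref{sec:critics} treats surrogates, and Section~\ref{sec:other} treats the Choquet-Toland distance and other orders. The proofs are in the appendices.

\section{The convex order as a computational problem}\label{sec:model}

All measures have a finite first moment. We write $\|\cdot\|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian measure on $\R^d$ and $W_1$ for the 1-Wasserstein distance.

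\paragraph{The order and the criterion} We write $\mu_-\preceq\mu_+$ if $\int u\,d\mu_-\le\int u\,d\mu_+$ for all convex $u:\R^d\to\R$. Let $\A$ be the set of convex 1-Lipschitz functions, which we call \emph{critics}. Following \citet{dsm}, with gradients constrained to the unit ball, set
\[
\VDC(\mu_+\|\mu_-)=\sup_{u\in\A}\int u\,d(\mu_--\mu_+).
\]
The integral is the \emph{gap} of $u$. Every convex function is an increasing limit of Lipschitz convex functions, so the VDC vanishes exactly when $\mu_-\preceq\mu_+$. The VDC is 1-Lipschitz in each argument with respect to $W_1$. In particular, it is at most $2\sqrt d$ for measures on $[-1,1]^d$.

\paragraph{Generators} A \emph{generator} is a Boolean circuit that maps uniformly random bits to a point of $[-1,1]^d$ with dyadic coordinates. Its size counts inputs, gates and outputs.

\begin{definition}[The dominance problem]
Fix $\delta\in(0,1/2)$. An instance of $\textsc{Dominance}_\delta$ is a pair of generators whose laws $\mu_-,\mu_+$ on $[-1,1]^d$ satisfy either $\mu_-\preceq\mu_+$ or $\VDC(\mu_+\|\mu_-)\ge d^{1/2-\delta}$. The task is to decide which holds.
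\end{definition}

\paragraph{Polynomial space} Deciding whether a closed quantified Boolean formula (QBF) is true is $\PSPACE$-complete. More precisely, any Boolean function computable in polynomial space is defined, at each input length, by a QBF with free variables that can be written down in polynomial time \citep{stockmeyer}. The class $\Ppoly$ consists of the problems that have circuits of polynomial size. The inclusion $\PSPACE\subseteq\Ppoly$ is believed to be false, and it would collapse the polynomial hierarchy.

\section{The complexity of the Variational Dominance Criterion}\label{sec:vdc}

The following theorem, proved in Appendix~\ref{app:vdc}, is our main result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$, the problem $\textsc{Dominance}_\delta$ is $\PSPACE$-complete under polynomial-time many-one reductions.
\end{theorem}

That is, an algorithm with full access to the two models cannot improve on the trivial additive error $\sqrt d$ by any power of $d$, unless it can solve every problem in $\PSPACE$. Boolean gates are ReLU networks, and steep ramps turn Gaussian inputs into bits except with exponentially small probability. Hence the hardness also holds for ReLU generators with Gaussian latent variables, with exact dominance replaced by $\VDC\le2^{-d}$.

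\subsection{The convex order and interactive proofs}

The reduction starts from the interactive proof for QBFs \citep{lfkn,shamir,shen}. In each round the prover sends a univariate polynomial, and the verifier evaluates it at a random challenge. Fix the random bits $z$. A transcript is then a path in a graph of polynomial size, and we ask every $z$ to send flow through this graph. The proof is sound because the polynomial cannot depend on the challenge. In terms of flows, certain arcs must carry the same amount at $z$ and at a neighbor of $z$ in the hypercube. Such constraints resemble the no-signaling conditions of \citet{ikm} and the equal-flow constraints of \citet{itai}.

The martingale condition enforces them. If mass at the center of a parallelogram is sent to the corners without moving its barycenter, then opposite corners receive equal mass. We use one parallelogram for each arc and each pair of neighbors, and the weight given to one diagonal is their common flow. We place the vertices of the graph on the moment curve in $\R^4$, where any two of them span an edge of the convex hull \citep{gale}. This keeps the parallelograms from interfering with one another. When the formula is false, an upper bound on the prover's success probability extends to a convex critic.

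\subsection{Computing the VDC in polynomial space}

The upper bound needs no promise, and it also produces a critic.

\begin{theorem}\label{thm:upper}
Given two generators of size at most $n$ and $\eps\in(0,1)$, one can compute $\VDC(\mu_+\|\mu_-)$ up to an additive error $\eps$ in space polynomial in $n$ and $1/\eps$. Moreover, there is a critic with gap at least $\VDC(\mu_+\|\mu_-)-\eps$ that can be evaluated at any point with $b$-bit coordinates in space polynomial in $n$, $1/\eps$ and $b$.
\end{theorem}

The proof runs the Frank-Wolfe method on a smoothed dual problem with exponentially many variables. The number of iterations is polynomial, so coordinates can be recomputed when needed and never have to be stored. \citet{ito} follows the same general route from a parallel algorithm to a space bound.

\section{Dominance against the Gaussian measure}\label{sec:gauss}

One might attribute Theorem~\ref{thm:main} to the singularity of the measures, or to the lack of a likelihood. The next result, proved in Appendix~\ref{app:gauss}, rules out both explanations.

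\begin{definition}[Explicit and near-Gaussian measures]
A probability measure on $\R^d$ is \emph{$\delta$-near-Gaussian} if it has a density $e^{-V}$, with $V\in C^2$ and all eigenvalues of $\nabla^2V$ in $[1-\delta,1+\delta]$ everywhere. A family of such measures indexed by strings $\Phi$ is \emph{explicit} if, in time polynomial in $|\Phi|$ and $b$, one can compute the dimension $d$, evaluate the density with respect to $\gamma_d$ up to $2^{-b}$ at any point with $b$-bit coordinates, and sample a vector of polynomially bounded norm whose law is within $2^{-b}$ of the measure in $W_1$.
\end{definition}

\begin{theorem}\label{thm:gauss}
Fix $\delta\in(0,1/2)$. There are explicit families of $\delta$-near-Gaussian measures $\mu_\Phi,\nu_\Phi$ on $\R^d$, indexed by closed QBFs $\Phi$ and with $d$ polynomial in $|\Phi|$, such that
\begin{enumerate}[(i)]
\item if $\Phi$ is true, then $\mu_\Phi\preceq\gamma_d\preceq\nu_\Phi$;
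\item if $\Phi$ is false, then $\VDC(\gamma_d\|\mu_\Phi)\ge d^{1/2-\delta}$ and $\VDC(\nu_\Phi\|\gamma_d)\ge d^{1/2-\delta}$.
\end{enumerate}
\end{theorem}

Thus it is $\PSPACE$-hard to check a dominance constraint against the Gaussian baseline, in either direction. Theorem~\ref{thm:upper}, applied to rescaled discretizations, gives the matching upper bound. In contrast, the total variation distance between $\mu_\Phi$ and $\gamma_d$ is the Gaussian mean of $(1-d\mu_\Phi/d\gamma_d)_+$, so Monte Carlo estimates it to any inverse polynomial accuracy in polynomial time.

\section{Surrogates with critics of polynomial size}\label{sec:critics}

A surrogate VDC restricts the supremum to a parametric class of critics. The preceding theorems still allow a good small critic to exist and merely be hard to find. We now show that its existence is already the obstacle.

\begin{definition}[Efficient critics]
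A sequence of critics $u_n:\R^{d_n}\to\R$ is \emph{efficient} if, for all $n$ and $b$, some Boolean circuit of size polynomial in $n+b$ evaluates $u_n$ up to $2^{-b}$ at all points with $b$-bit coordinates.
\end{definition}

The definition imposes no architecture, and it does not ask that convexity be verifiable. The following theorem is proved in Appendix~\ref{app:critics}.

\begin{theorem}\label{thm:critics}
Fix $\delta\in(0,1/2)$. There is an explicit sequence of $\delta$-near-Gaussian measures $\mu_n$ on $\R^{d_n}$, indexed by $n$ in unary and with $n\le d_n\le n^{O(1)}$, such that $\VDC(\gamma_{d_n}\|\mu_n)\ge d_n^{1/2-\delta}$ and the following are equivalent:
\begin{enumerate}[(i)]
\item there are efficient critics $u_n$ and a constant $C$ with $\int u_n\,d(\mu_n-\gamma_{d_n})\ge n^{-C}$ for all large $n$;
\item $\PSPACE\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

Convexity is the only source of difficulty here. The proof exhibits an efficient 1-Lipschitz function, not required to be convex, that separates $\mu_n$ from $\gamma_{d_n}$ by an inverse polynomial.

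The normalized ICMNs $F_{L,\mathcal M,k,+}(1)$ of \citet{dsm} are convex, have weights bounded by one, and are compositions of 1-Lipschitz layers. With polynomially many parameters they are efficient critics, since their weights can be rounded. This gives the following consequence.

\begin{corollary}
Assume $\PSPACE\not\subseteq\Ppoly$. For any ICMN architectures with $n^{O(1)}$ parameters and any $C$, there are infinitely many $n$ for which
\[
\VDC_{F_{L,\mathcal M,k,+}(1)}(\gamma_{d_n}\|\mu_n)\le n^{-C},\qquad\text{while}\qquad\VDC(\gamma_{d_n}\|\mu_n)\ge d_n^{1/2-\delta}.
\]
\end{corollary}

The surrogate on the left is computed with exact expectations and a global optimum over the network weights. Neither more samples nor better training can close the gap.

\section{From the VDC to the Choquet-Toland distance and other orders}\label{sec:other}

The \emph{Choquet-Toland distance} of \citet{dsm} is
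\[
d_{\mathrm{CT}}(\mu,\nu)=\VDC(\mu\|\nu)+\VDC(\nu\|\mu).
\]
The \emph{increasing convex order} and \emph{second-order dominance} are generated by the coordinatewise non-decreasing functions that are convex and concave, respectively. An \emph{experiment} is a finite family of laws, one for each hypothesis. The \emph{deficiency} of $(P_j)$ with respect to $(Q_j)$ is $\inf_K\max_j\mathrm{TV}(KP_j,Q_j)$, where $K$ ranges over Markov kernels. For finitely supported laws, it vanishes exactly when the first experiment is more informative in the sense of \citet{blackwell}. We prove the following in Appendix~\ref{app:other}.

\begin{corollary}\label{cor:other}
For measures given by generators, the following tasks are $\PSPACE$-hard:
\begin{enumerate}[(i)]
\item approximating $d_{\mathrm{CT}}$ on $[-1,1]^d$ up to an additive error $d^{1/2-\delta}$, for fixed $\delta\in(0,1/2)$;
\item deciding the increasing convex order, or second-order dominance;
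\item distinguishing deficiency $0$ from deficiency at least $1/(13d)$, for experiments with $d+2$ hypotheses.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:upper}, the first task can also be solved in polynomial space.

\section{Conclusion}

We have shown that the convex order between generative models is $\PSPACE$-complete, and that it remains hard for explicit log-concave perturbations of the Gaussian. Unless $\PSPACE\subseteq\Ppoly$, no class of polynomial-size convex critics represents it faithfully. These are worst-case statements. They are compatible with the usefulness of surrogates as regularizers, but they show that a guarantee of dominance needs assumptions beyond smoothness and log-concavity, or a coarser accuracy. Our reduction reaches the accuracy $d^{1/2-\delta}$. We do not determine the complexity at accuracy $\eps\sqrt d$ with $\eps$ fixed.

\begin{thebibliography}{99}
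\small

\bibitem[Alfonsi et~al.(2020)]{alfonsi}
A.~Alfonsi, J.~Corbetta and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2020.

\bibitem[Amos et~al.(2017)]{amos}
B.~Amos, L.~Xu and J.~Z. Kolter. Input convex neural networks. In \emph{ICML}, 2017.

\bibitem[arXiv:2612.12708(2026)]{causal}
The complexity of causal distance between randomized computations. Preprint, arXiv:2612.12708, 2026.

\bibitem[Babai et~al.(1993)]{bfnw}
L.~Babai, L.~Fortnow, N.~Nisan and A.~Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. \emph{Comput. Complexity}, 3, 1993.

\bibitem[Bakaev et~al.(2025)]{bakaev}
E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

\bibitem[Blackwell(1953)]{blackwell}
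D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.

\bibitem[Domingo-Enrich et~al.(2022)]{dsm}
C.~Domingo-Enrich, Y.~Schiff and Y.~Mroueh. Learning with stochastic orders. arXiv:2205.13684, 2022.

\bibitem[Gale(1963)]{gale}
D.~Gale. Neighborly and cyclic polytopes. In \emph{Proc. Sympos. Pure Math.}, vol.~7, 1963.

\bibitem[Goldreich et~al.(2011)]{gnw}
O.~Goldreich, N.~Nisan and A.~Wigderson. On Yao's XOR-lemma. In \emph{Studies in Complexity and Cryptography}, Springer, 2011.

\bibitem[Gopalan et~al.(2015)]{gnr}
P.~Gopalan, N.~Nisan and T.~Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. In \emph{EC}, 2015.

\bibitem[Gozlan et~al.(2017)]{grst}
N.~Gozlan, C.~Roberto, P.-M. Samson and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273, 2017.

\bibitem[Hertrich and Loho(2024)]{hertrich}
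C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

\bibitem[Itai(1978)]{itai}
A.~Itai. Two-commodity flow. \emph{J. ACM}, 25, 1978.

\bibitem[Ito(2010)]{ito}
T.~Ito. Polynomial-space approximation of no-signaling provers. In \emph{ICALP}, 2010.

\bibitem[Ito et~al.(2009)]{ikm}
T.~Ito, H.~Kobayashi and K.~Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In \emph{CCC}, 2009.

\bibitem[Jaggi(2013)]{jaggi}
M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kim et~al.(2024)]{kim}
J.~Kim, Y.-H. Kim, Y.~Ruan and A.~Warren. Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840, 2024.

\bibitem[Lund et~al.(1992)]{lfkn}
C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39, 1992.

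\bibitem[Sahai and Vadhan(2003)]{sahai}
A.~Sahai and S.~Vadhan. A complete problem for statistical zero knowledge. \emph{J. ACM}, 50, 2003.

\bibitem[Shamir(1992)]{shamir}
A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39, 1992.

\bibitem[Shen(1992)]{shen}
A.~Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39, 1992.

\bibitem[Stockmeyer and Meyer(1973)]{stockmeyer}
L.~Stockmeyer and A.~Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem[Strassen(1965)]{strassen}
V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem[Sudan et~al.(2001)]{stv}
M.~Sudan, L.~Trevisan and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem[Wiesel and Zhang(2023)]{wiesel}
J.~Wiesel and E.~Zhang. An optimal transport-based characterization of convex order. \emph{Dependence Modeling}, 11, 2023.

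\end{thebibliography}

\newpage
\appendix

\section{Proofs of Section~\ref{sec:vdc}}\label{app:vdc}

Throughout the appendices, $\Phi$ is a QBF with a possibly empty list $r$ of free variables, and $F(r)\in\{0,1\}$ is its truth value. Free variables are needed only for Theorem~\ref{thm:critics}. For $z\in\{\pm1\}^m$, we write $z^i$ for $z$ with its $i$-th sign flipped, and $\chi(z)=\prod_jz_j$.

\subsection{From a formula to a flow problem}

\begin{lemma}\label{lem:flow}
From $\Phi$ one can construct in polynomial time an integer $m$, a list of labels including two distinct labels $\src$ and $\snk$, and a list of arcs $a=(w,w',i)$. Each arc has a tail $w$, a head $w'\neq w$, a direction $i\in[m]$, and a circuit deciding a set $E_a\subseteq\{\pm1\}^m$ that is invariant under $z\mapsto z^i$. The integer $m$ is polynomial in $|\Phi|$. Designated coordinates of $z$ encode $r$, and we write $F(z)=F(r)$. The following hold.
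\begin{enumerate}[(i)]
\item The set $I(w)$ of directions of the arcs incident to $w$ has at most two elements, and $I(\src)=I(\snk)$.
\item There are functions $c_a:\{\pm1\}^m\to\{0,1\}$, vanishing outside $E_a$ and with $c_a(z)=c_a(z^i)$, such that for every $z$ and every real function $f$ on the labels,
\[
\sum_{a=(w,w',i)}c_a(z)\big(f(w')-f(w)\big)=F(z)\big(f(\snk)-f(\src)\big).
\]
\item There is a function $\phi(w,z)\in[0,1]$ with $\phi(\snk,z)-\phi(\src,z)\ge\frac12(1-F(z))$ for all $z$, such that for every arc $a=(w,w',i)$ and every $z\in E_a$,
\begin{equation}\label{eq:potential}
\phi(w,z)+\phi(w,z^i)\ge\phi(w',z)+\phi(w',z^i).
\end{equation}
\end{enumerate}
\end{lemma}

The functions $c_a$ and $\phi$ are used only in the analysis. The reduction does not compute them.

\begin{proof}
\emph{Arithmetization.} We follow \citet{shen}. Write $\Phi$ as $Q_1y_1\cdots Q_ny_n\,\Psi(r,y)$ with $n\ge1$, where $\Psi$ is in conjunctive normal form and each $y_i$ occurs at most three times in $\Psi$. The last condition is obtained by giving each occurrence of a variable its own innermost existential copy, and joining the variable and its copies in a cycle of implications.

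Let $T=n(n+1)$, let $q=2^k$ satisfy $6T\le q<12T$, and let $\F$ be the field with $q$ elements. For Boolean $r$, put $P_0(r,y)=\prod_C(1-\prod_{l\in C}(1-l))$. Here $C$ ranges over the clauses of $\Psi$, $l$ over their literals, and a negated variable is read as one minus the variable. This polynomial over $\F$ has degree at most $3$ in each $y_i$.

For a polynomial $P$ with restrictions $A=P|_{y_i=0}$ and $B=P|_{y_i=1}$, define
\[
\mathsf L_iP=(1-y_i)A+y_iB,\qquad\forall_iP=AB,\qquad\exists_iP=A+B-AB.
\]
For $j=n,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_n$ and then the operator of the quantifier $Q_j$. This produces polynomials $P_1,\dots,P_T$. The operators $\mathsf L_i$ preserve the values at Boolean points and do not raise any degree, and each quantifier acts on a multilinear polynomial. So every $P_t$ has degree at most $3$ in each $y_i$, and $P_T(r,y)=F(r)$ for all $y\in\F^n$.

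Let $z\in\{\pm1\}^m$ consist of a dummy bit $z_1$, the bits of $r$, and $k$ bits for each $y_i\in\F$. Write $P_t(z)$ for $P_t(r,y)$. Let $i_t$ be the index on which step $t$ acts, and let $p_{t,z}$ be the univariate polynomial obtained from $P_{t-1}$ by fixing every variable except $y_{i_t}$ according to $z$. Then $p_{t,z}$ does not depend on the bits of $y_{i_t}$, and
\begin{equation}\label{eq:rec}
P_t(z)=\mathrm{op}_t\big(y_{i_t},p_{t,z}(0),p_{t,z}(1)\big),\qquad P_{t-1}(z)=p_{t,z}(y_{i_t}),
\end{equation}
where $\mathrm{op}_t$ is one of the three expressions above.

\emph{The graph.} The labels are $\snk$, the \emph{claims} $(t,v)$ with $0\le t\le T$ and $v\in\F$, and the \emph{messages} $(t,p,j)$ with $1\le t\le T$, $0\le j\le k$ and $p$ a univariate polynomial over $\F$ of degree at most $3$. There are $q^4$ such polynomials, so the number of labels is polynomial. Set $\src=(T,1)$. The arcs are as follows.
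\begin{center}
\begin{tabular}{llll}
 & arc & direction & condition defining $E_a$\\\hline
(a) & $(t,v)\to(t,p,0)$ & $1$ & $v=\mathrm{op}_t(y_{i_t},p(0),p(1))$\\
(b) & $(t,p,j-1)\to(t,p,j)$ & the $j$-th bit of $y_{i_t}$ & none\\
(c) & $(t,p,k)\to(t-1,v)$ & $1$ & $v=p(y_{i_t})$\\
(d) & $(0,v)\to\snk$ & $1$ & $v=P_0(z)$
\end{tabular}
\end{center}
No condition involves $z_1$, so the sets $E_a$ have the stated invariance. Property (i) is read off the table.

\emph{Property (ii).} If $F(z)=0$, set all $c_a(z)=0$. If $F(z)=1$, let $c_a(z)$ indicate the arcs of the path that visits
\[
(t,P_t(z)),\ (t,p_{t,z},0),\ \dots,\ (t,p_{t,z},k)\qquad\text{for }t=T,\dots,1,
\]
and then $(0,P_0(z))$ and $\snk$. The path starts at $\src$, and by \eqref{eq:rec} it uses only arcs with $z\in E_a$. The sum in (ii) telescopes. The path does not depend on $z_1$. For an arc of type (b) we have $c_a(z)=F(z)\mathbf 1\{p=p_{t,z}\}$, which does not depend on the bits of $y_{i_t}$. Hence $c_a(z)=c_a(z^i)$ for every arc.

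\emph{Property (iii).} Set $\phi(\snk,z)=1$ and
\[
\phi((t,v),z)=\begin{cases}1&\text{if }v=P_t(z),\\3t/q&\text{otherwise.}\end{cases}
\]
Set $\phi((t,p,k),z)=\phi((t-1,p(y_{i_t})),z)$. For $j=k,\dots,1$, let $\phi((t,p,j-1),\cdot)$ be the average of $\phi((t,p,j),\cdot)$ over the $j$-th bit of $y_{i_t}$. Since $3T/q\le1/2$ and $P_T=F$, the values lie in $[0,1]$ and the inequality between $\src$ and $\snk$ holds. Arcs of types (b), (c) and (d) satisfy \eqref{eq:potential} with equality.

For an arc of type (a) and $z\in E_a$, we show that $\phi((t,v),z)\ge\phi((t,p,0),z)$. This is clear if $v=P_t(z)$. Otherwise \eqref{eq:rec} forces $p\ne p_{t,z}$, so these two polynomials agree on at most three elements of $\F$. The number $\phi((t,p,0),z)$ is an average over all $y_{i_t}\in\F$, and it is therefore at most $3/q+3(t-1)/q=\phi((t,v),z)$.
\end{proof}

\subsection{From flows to convex functions}

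Let $d_0=m+4$. Let $W$ be the least power of two that is at least the number of labels, and give the labels distinct positions $\tau_w\in[0,1]$ that are multiples of $1/W$. Let $N$ be the least power of two that exceeds twice the number of arcs.

Fix $\rho\ge1$ and $\sigma\ge0$. Let $z$ be uniform on $\{\pm1\}^m$, and let $S$ be an independent random vector in $[1/\rho,\rho]^{d_0}$. Theorem~\ref{thm:main} uses only $\rho=1$ and $\sigma=0$; the general case is needed for Theorem~\ref{thm:gauss}. Define $Y_w(z,S)\in\R^{d_0}$ by
\[
Y_w(z,S)_j=\begin{cases}z_jS_j&\text{if }j\in[m]\setminus I(w),\\ z_j+\sigma S_j&\text{if }j\in I(w),\\ \tau_w^{\,j-m}+\sigma S_j&\text{if }m<j\le m+4.\end{cases}
\]
For an arc $a=(w,w',i)$, flipping $z_i$ translates $Y_w$ and $Y_{w'}$ by the same vector. The four resulting points form a parallelogram with center
\begin{equation}\label{eq:center}
X_a(z,S):=\frac{Y_w(z,S)+Y_{w'}(z^i,S)}2=\frac{Y_{w'}(z,S)+Y_w(z^i,S)}2=X_a(z^i,S).
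\end{equation}
Let $b(a,z)$ be the tail of $a$ if $\chi(z)=1$, and its head otherwise. For continuous $u:\R^{d_0}\to\R$, define
\begin{align*}
B(u)&=\sum_a\E\Big[\mathbf 1_{E_a}(z)\big(u(Y_{b(a,z)}(z,S))-u(X_a(z,S))\big)\Big],\\
\Delta_u(z,S)&=\chi(z)\big(u(Y_\snk(z,S))-u(Y_\src(z,S))\big),\\
\Lambda_\sigma(u)&=B(u)+\tfrac12\,\E\,\Delta_u(z,S).
\end{align*}
The functional $\Lambda_\sigma$ is a signed measure, and $\mu_+-\mu_-$ will be a positive multiple of it. Since $I(\src)=I(\snk)$, the vector $Y_\snk-Y_\src$ is constant and has norm at most $2$.

\begin{lemma}\label{lem:complete}
The functional $\Lambda_\sigma$ vanishes on affine functions. For every convex $u$,
\begin{equation}\label{eq:corr}
-\Lambda_\sigma(u)\le\E\big[(F(z)-\tfrac12)\,\Delta_u(z,S)\big].
\end{equation}
If $F\equiv1$, then $\Lambda_\sigma(u)\ge0$ for every convex $u$.
\end{lemma}

\begin{proof}
We claim that for convex $u$ and $\theta\in[0,1]$,
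\begin{equation}\label{eq:theta}
B(u)+\theta\,\E[F(z)\Delta_u(z,S)]\ge0.
\end{equation}
Fix $S$ and omit it from the notation. By Lemma~\ref{lem:flow}(ii),
\[
F(z)\Delta_u(z)=\sum_{a=(w,w',i)}c_a(z)\chi(z)\big(u(Y_{w'}(z))-u(Y_w(z))\big).
\]
So the left side of \eqref{eq:theta} is a sum over arcs. For each arc, split $E_a$ into pairs $\{z,z^i\}$ with $\chi(z)=1$, and put $c=\theta c_a(z)=\theta c_a(z^i)$. Up to the factor $2^{-m}$, the pair contributes
\[
(1-c)\big[u(Y_w(z))+u(Y_{w'}(z^i))-2u(X_a(z))\big]+c\big[u(Y_{w'}(z))+u(Y_w(z^i))-2u(X_a(z))\big].
\]
Both brackets are non-negative by \eqref{eq:center}, which proves \eqref{eq:theta}.

Taking $\theta=1$ gives \eqref{eq:corr}, and taking $\theta=1/2$ gives the last assertion. If $u$ is affine, then \eqref{eq:theta} with $\theta=0$, applied to $\pm u$, gives $B(u)=0$. Also $\Delta_u$ is then a constant multiple of $\chi(z)$, so it has mean zero.
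\end{proof}

\begin{lemma}\label{lem:sound}
Let $L=250\,m\rho^4W^5$. There is a convex $L$-Lipschitz function $u:\R^{d_0}\to\R$ such that $\Lambda_0(u)\le-\frac14\Pr(F(z)=0)$.
\end{lemma}

\begin{proof}
Here $\sigma=0$. Let $\mathcal Y$ be the set of all points $Y_v(z,S)$, over all labels $v$, all $z$ and all $S\in[1/\rho,\rho]^{d_0}$. Write $x$ for the first $m$ coordinates of a point. A point of $\mathcal Y$ determines both $v$ and $z=\mathrm{sign}(x)$. We may therefore define, on $\mathcal Y$,
\[
U=\rho^2\|x\|^2+\psi(v,z),\qquad\text{where }\psi(v,z)=-\chi(z)\phi(v,z)\in[-1,1].
\]
We construct affine functions that lie below $U$ on $\mathcal Y$ and touch it at prescribed points. A polynomial $g(\tau)$ of degree at most $4$ is an affine function of $(\tau,\tau^2,\tau^3,\tau^4)$. We write $\tilde g$ for this affine function of the last four coordinates.

\emph{Touching a diagonal.} Fix an arc $a=(w,w',i)$, a vector $S$, and $z\in E_a$ with $\chi(z)=1$. Define $\xi\in\R^m$ by $\xi_i=0$ and $\xi_j=z_jS_j$ for $j\ne i$. For $v\in\{w,w'\}$, let $D_v\le2\rho^2$ be the value of $\|x-\xi\|^2$ at $Y_v(z,S)$, which is also its value at $Y_v(z^i,S)$. At any point $Y_v(z',S')$ with the same label,
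\begin{equation}\label{eq:margin}
\|x-\xi\|^2\ge D_v+4\rho^{-2}\,\mathbf 1\big\{z'\notin\{z,z^i\}\big\}.
\end{equation}
To see this, compare the coordinates one at a time. Coordinate $i$ always contributes $1$. A coordinate $j\in I(v)\setminus\{i\}$ contributes $(1-S_j)^2$ if $z'_j=z_j$, and $4S_j\ge4\rho^{-2}$ more otherwise. A coordinate $j\notin I(v)$ contributes nothing to $D_v$, and it contributes at least $4\rho^{-2}$ if $z'_j\ne z_j$.

Set
\[
\beta=\frac{\psi(w,z)-\psi(w,z^i)}2,\qquad\alpha_w=\frac{\psi(w,z)+\psi(w,z^i)}2,\qquad\alpha_{w'}=\psi(w',z^i)+\beta,
\]
so that $|\beta|\le1$ and $|\alpha_w|,|\alpha_{w'}|\le2$. Let $g_0$ be the polynomial of degree at most one with $g_0(\tau_v)=\rho^2D_v+\alpha_v$ for $v\in\{w,w'\}$. These two values are at most $4\rho^4$ in absolute value. Hence the slope of $g_0$ is at most $8\rho^4W$ in absolute value, and $g_0\le12\rho^4W$ on $[0,1]$. With $M=14\rho^4W^5$, put
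\[
g(\tau)=g_0(\tau)-M(\tau-\tau_w)^2(\tau-\tau_{w'})^2,\qquad\ell=\rho^2\big(2\langle\xi,x\rangle-\|\xi\|^2\big)+\beta z_ix_i+\tilde g.
\]
The function $\ell$ is affine, and its gradient has norm at most $2\rho^3\sqrt m+1+8\rho^4W+16M\le L$. At a point $Y_v(z',S')$,
\[
U-\ell=\rho^2\|x-\xi\|^2+\psi(v,z')-\beta z_ix_i-g(\tau_v).
\]
We check that this is non-negative in each of three cases.
\begin{itemize}
\item If $v\notin\{w,w'\}$, then $g(\tau_v)\le12\rho^4W-MW^{-4}\le-1-\rho$, while $|\psi|\le1$ and $|\beta x_i|\le\rho$.
\item If $v\in\{w,w'\}$ and $z'\notin\{z,z^i\}$, then $|x_i|=1$, and \eqref{eq:margin} gives $U-\ell\ge4-1-1-2=0$.
\item If $v\in\{w,w'\}$ and $z'\in\{z,z^i\}$, then $U-\ell\ge\psi(v,z')-\beta z_iz'_i-\alpha_v$, with equality when $S'=S$. The right side vanishes at $(w,z)$, $(w,z^i)$ and $(w',z^i)$. At $(w',z)$ it equals
\[
\phi(w,z)+\phi(w,z^i)-\phi(w',z)-\phi(w',z^i),
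\]
which is non-negative by \eqref{eq:potential}.
\end{itemize}
Thus $\ell\le U$ on $\mathcal Y$, with equality at $Y_w(z,S)$ and $Y_{w'}(z^i,S)$.

\emph{Touching a single point.} Given any $Y_w(z,S)\in\mathcal Y$, take $\xi_j=z_jS_j$ for all $j\in[m]$, and let $D_w\le2\rho^2$ be the value of $\|x-\xi\|^2$ at this point. Define $\ell$ as above, with $\beta=0$ and
\[
g(\tau)=\rho^2D_w+\psi(w,z)-M(\tau-\tau_w)^2.
\]
At other labels, $g(\tau_v)\le-1$. At the label $w$, the same comparison of coordinates gives $\|x-\xi\|^2\ge D_w+4\rho^{-2}\mathbf 1\{z'\ne z\}$. Hence $\ell\le U$ on $\mathcal Y$, with equality at $Y_w(z,S)$, and $\ell$ is $L$-Lipschitz.

\emph{The convex function.} Let $u$ be the supremum of all these affine functions. It is convex and $L$-Lipschitz, and $u=U$ on $\mathcal Y$. For each diagonal considered above, with its affine function $\ell$,
\[
2u(X_a(z,S))\ge2\ell(X_a(z,S))=u(Y_w(z,S))+u(Y_{w'}(z^i,S)).
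\]
Pairing $z$ with $z^i$ shows that $B(u)\le0$. The points $Y_\src(z,S)$ and $Y_\snk(z,S)$ have the same first $m$ coordinates, so $\Delta_u=\phi(\src,z)-\phi(\snk,z)\le-\frac12(1-F(z))$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\alpha,\beta$ be probability measures on $\R^{d_0}$, let $\eps_0\in(0,1)$, and let $R\ge\lceil d_0/\eps_0\rceil^{\lceil1/\delta\rceil}$ be an integer. If $\alpha\preceq\beta$, then $\alpha^{\otimes R}\preceq\beta^{\otimes R}$. If $\VDC(\beta\|\alpha)\ge\eps_0$, then $\VDC(\beta^{\otimes R}\|\alpha^{\otimes R})\ge(Rd_0)^{1/2-\delta}$.
\end{lemma}

\begin{proof}
For a critic $u$ on $(\R^{d_0})^R$, let $u_j$ be the function of the $j$-th block obtained by integrating the earlier blocks against $\alpha$ and the later blocks against $\beta$. Each $u_j$ is a critic, and
\begin{equation}\label{eq:hybrid}
\int u\,d(\alpha^{\otimes R}-\beta^{\otimes R})=\sum_{j=1}^R\int u_j\,d(\alpha-\beta).
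\end{equation}
This gives the first claim. If $u$ is a critic on $\R^{d_0}$, then $R^{-1/2}\sum_ju(x^{(j)})$ is a critic on the product, and its gap is $\sqrt R$ times that of $u$. Finally, $\sqrt R\,\eps_0\ge R^{1/2-\delta}d_0$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
Membership in $\PSPACE$ follows from Theorem~\ref{thm:upper}. For hardness, let $\Phi$ be closed and take $\rho=1$ and $\sigma=0$. All the points $Y_w$ and $X_a$ are then dyadic and lie in $[-1,1]^{d_0}$.

Each of the two generators draws $z$ and one of $N$ equally likely slots. Every arc owns two slots, and one further slot is terminal.
\begin{itemize}
\item In a slot of the arc $a$, if $z\in E_a$, the generator of $\mu_+$ outputs $Y_{b(a,z)}$ and that of $\mu_-$ outputs $X_a$.
\item In the terminal slot, they output $Y_\snk$ and $Y_\src$, respectively, if $\chi(z)=1$. If $\chi(z)=-1$, the two outputs are exchanged.
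\item In all remaining cases, both output $0$.
\end{itemize}
These circuits can be built in polynomial time, and $\int u\,d(\mu_+-\mu_-)=\frac2N\Lambda_0(u)$. If $\Phi$ is true, Lemma~\ref{lem:complete} gives $\mu_-\preceq\mu_+$. If $\Phi$ is false, Lemma~\ref{lem:sound} gives $\VDC(\mu_+\|\mu_-)\ge1/(2NL)$. By Lemma~\ref{lem:tensor}, polynomially many independent copies form the required instance of $\textsc{Dominance}_\delta$. \qed

\subsection{The upper bound}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:upper}.}}
Add unused inputs so that both generators read $n$ bits. Let $x_s$ and $y_t$, for $s,t\in\{0,1\}^n$, be the outputs of the generators of $\mu_-$ and $\mu_+$. After dividing the points and $\eps$ by $d$, we may assume that the points lie in the unit ball. We may also assume that $1/\eps$ is an integer. Below, $\E_s$ and $\E_t$ denote uniform averages.

\emph{A dual problem.} We use a finite form of the duality for barycentric transport \citep{grst}. Let $w=(\theta,\psi)$ consist of blocks $\theta_s\in\R^d$ and $\psi_t\in\R$. Let $|w|$ be the largest norm of a block, and $\mathcal B=\{|w|\le1\}$. Put
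\[
A_{st}(w)=\langle\theta_s,x_s-y_t\rangle+\psi_t,\qquad D(w)=\E_s\min_tA_{st}(w)-\E_t\psi_t.
\]
Then $\max_{\mathcal B}D=\VDC(\mu_+\|\mu_-)$. Indeed, given a critic $u$ with $u(0)=0$, take $\psi_t=u(y_t)$ and $\theta_s\in\partial u(x_s)$. Convexity gives $A_{st}(w)\ge u(x_s)$, so $D(w)$ is at least the gap of $u$. Conversely, given $w\in\mathcal B$, the critic
\[
u_w(x)=\max_s\Big[\langle\theta_s,x\rangle+\min_t\big(\psi_t-\langle\theta_s,y_t\rangle\big)\Big]
\]
satisfies $u_w(y_t)\le\psi_t$ and $u_w(x_s)\ge\min_tA_{st}(w)$. Its gap is therefore at least $D(w)$.

\emph{Smoothing.} Let $\eta=\eps/(4n)$ and
\[
D_\eta(w)=-\eta\,\E_s\log\E_te^{-A_{st}(w)/\eta}-\E_t\psi_t.
\]
Then $D\le D_\eta\le D+\eps/4$. Let $\pi_s$ be the probability vector proportional to $(e^{-A_{st}(w)/\eta})_t$. The derivative of $D_\eta$ at $w$ in the direction $v=(\theta',\psi')$ is
\begin{equation}\label{eq:grad}
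\E_s\Big\langle\theta'_s,\,x_s-\sum_t\pi_s(t)y_t\Big\rangle+\E_t\Big[\psi'_t\Big(\sum_s\pi_s(t)-1\Big)\Big].
\end{equation}
The second derivative is $-\eta^{-1}\E_s\mathrm{Var}_{t\sim\pi_s}A_{st}(v)$. It lies in $[-9|v|^2/\eta,0]$, because $|A_{st}(v)|\le3|v|$.

\emph{Iteration.} We use the Frank-Wolfe method with an inexact linear step \citep{jaggi}. Start from $w_0=0$. The maximization of \eqref{eq:grad} over $v\in\mathcal B$ separates over the blocks. Let $v_k\in\mathcal B$ solve each block problem at $w_k$ up to $\eps/8$, by a fixed deterministic rule that outputs dyadic numbers of a fixed polynomial length. Set
\[
w_{k+1}=(1-\alpha)w_k+\alpha v_k,\qquad\alpha=\eps\eta/72.
\]
Write $e_k=\max_{\mathcal B}D_\eta-D_\eta(w_k)$. By concavity, the derivative at $w_k$ in the direction $v_k-w_k$ is at least $e_k-\eps/4$. Since $|v_k-w_k|\le2$,
\[
e_{k+1}\le(1-\alpha)e_k+\alpha\eps/4+18\alpha^2/\eta=(1-\alpha)e_k+\alpha\eps/2.
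\]
As $e_0\le4$, we get $e_K\le3\eps/4$ for $K\ge\alpha^{-1}\log(16/\eps)$. Hence $D(w_K)\ge\VDC(\mu_+\|\mu_-)-\eps$ after polynomially many iterations.

\emph{Space.} The blocks of $w_k$, for $k\le K$, are rational with a common denominator of polynomial length. The exponentials lie in $[e^{-3/\eta},e^{3/\eta}]$, so polynomially many bits of precision suffice for the sums in \eqref{eq:grad}. Thus one block of $w_{k+1}$ can be computed in polynomial space, by loops over $s$ and $t$ that query blocks of $w_k$. Answering each query recursively multiplies the space by at most $K$. Finally, $D(w_K)$ and $u_{w_K}(x)$ are computed by two more loops. \qed

\section{Proofs of Section~\ref{sec:gauss}}\label{app:gauss}

We choose the law of $S$ so that $\Lambda_\sigma$ has a smooth and polynomially bounded density with respect to the Gaussian. This is possible because each label alters only a bounded number of coordinates.

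\begin{lemma}\label{lem:density}
For every QBF $\Phi$, one can choose $\rho$, $\sigma$ and the law of $S$ so that $\rho$ and $1/\sigma$ are polynomial in $|\Phi|$ and the following hold.
\begin{enumerate}[(i)]
\item There are $c_0\in[\frac12,1]$ and a compactly supported $h\in C^2(\R^{d_0})$ such that $\int uh\,d\gamma_{d_0}=c_0\Lambda_\sigma(u)$ for all continuous $u$.
\item The function $h$ can be evaluated to $b$ bits, at points with $b$-bit coordinates, in time polynomial in $|\Phi|$ and $b$. The quantities $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|_{\mathrm{op}}$ are bounded by an integer $H\ge1$ that is a fixed polynomial in $|\Phi|$.
\item If $\Pr(F(z)=0)\ge\frac12$, then some critic $u$ satisfies $\int uh\,d\gamma_{d_0}\le-1/(32L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=6d_0$ and $\sigma=1/(48\rho NL)$. Let $\zeta:\R\to[0,1]$ be a $C^2$ piecewise quintic function with rational coefficients that vanishes outside $[1/\rho,\rho]$, equals $1$ on $[2/\rho,\rho-1]$, and has first and second derivatives of order at most $\rho^2$. For a standard Gaussian variable $G$,
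\[
c:=\E\,\zeta(|G|)\ge1-\frac2\rho-\frac1{(\rho-1)^2}\ge1-\frac3\rho.
\]
Hence $c_0:=c^{d_0}\ge1/2$. Let the $S_j$ be independent, with density $2\zeta/c$ with respect to $\gamma_1$. For $B\ne0$, the variable $A+BS_j$ has density $2f_{A,B}/c$ with respect to $\gamma_1$, where
\[
f_{A,B}(x)=|B|^{-1}\zeta(s)\,e^{(x^2-s^2)/2},\qquad s=(x-A)/B.
\]

The functional $\Lambda_\sigma$ is a sum of at most $N$ terms of the form $\E[\omega(z)u(Z(z,S))]$. In each of them, $\omega$ is computable in polynomial time, $|\omega|\le1$, and $Z$ is either some $X_a$ or a point $Y_w$ whose label $w$ is fixed or determined by $\chi(z)$. Splitting the latter terms according to $\chi(z)$ gives at most $2N$ terms in which the label or the arc is fixed.

In such a term, $Z_j=A_j+B_jS_j$, where $(A_j,B_j)$ depends only on $z_j$ for $j\le m$ and is constant for $j>m$. By Lemma~\ref{lem:flow}(i), all but at most seven coordinates have $(A_j,B_j)=(0,z_j)$. An exceptional coordinate $j\le m$ has
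\[
(A_j,B_j)=(z_j,\sigma),\qquad\Big(\frac{z_j}2,\frac{z_j+\sigma}2\Big),\qquad\text{or}\qquad(0,\sigma),
\]
and the last case occurs only when $Z=X_a$ and $j$ is the direction of $a$. The four coordinates $j>m$ have $A_j\in[0,1]$ and $B_j=\sigma$. After multiplication by $c_0$, the term has Gaussian density
\begin{equation}\label{eq:term}
16\sum_{z\in\{\pm1\}^m}\omega(z)\prod_{j=1}^{d_0}f_{A_j,B_j}(x_j).
\end{equation}
Let $h$ be the sum of these densities. This proves (i).

For $j\le m$, except in the case $(0,\sigma)$, the support of $f_{A_j,B_j}$ is a compact subset of the open half-line with sign $z_j$. So near any point $x$, at most two summands in \eqref{eq:term} are nonzero, and the signs of $x$ identify them. An ordinary factor equals $\zeta(z_jx_j)\in[0,1]$. An exceptional factor has $|A_j|\le1$ and $\sigma\le|B_j|\le2/3$, so that $x_j^2-s^2\le(1+2s/3)^2-s^2\le2$ on its support. Such a factor and its first two derivatives are therefore bounded by a polynomial in $\rho$ and $1/\sigma$. There are at most seven exceptional factors, and the product rule gives (ii).

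For (iii), let $u$ be the function of Lemma~\ref{lem:sound}. Passing from $\Lambda_0$ to $\Lambda_\sigma$ moves each point by at most $\sqrt7\,\sigma\rho$. Hence
\[
\Lambda_\sigma(u)\le\Lambda_0(u)+3\sigma\rho NL\le-\frac18+\frac1{16}=-\frac1{16}.
\]
Since $c_0\ge1/2$, the critic $u/L$ has the required property.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:gauss}.}}
Let $\kappa=\delta/(10H)$, and define
\begin{equation}\label{eq:mu0}
\mu_0=(1-\kappa h)\gamma_{d_0},\qquad\nu_0=(1+\kappa h)\gamma_{d_0}.
\end{equation}
These are probability measures, because $\Lambda_\sigma$ vanishes on constants. Their potentials are $V=\|x\|^2/2-\log(1\mp\kappa h)$ up to a constant, and
\[
\|\nabla^2V-I\|_{\mathrm{op}}\le\frac{\kappa H}{1-\kappa H}+\Big(\frac{\kappa H}{1-\kappa H}\Big)^2\le\delta.
\]
Moreover, $\gamma_{d_0}-\mu_0=\nu_0-\gamma_{d_0}=\kappa c_0\Lambda_\sigma$. If $\Phi$ is true, Lemma~\ref{lem:complete} gives $\mu_0\preceq\gamma_{d_0}\preceq\nu_0$. If $\Phi$ is false, Lemma~\ref{lem:density}(iii) shows that $\VDC(\gamma_{d_0}\|\mu_0)$ and $\VDC(\nu_0\|\gamma_{d_0})$ are both at least $\eps_0=\kappa/(32L)$.

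Let $\mu_\Phi=\mu_0^{\otimes R}$ and $\nu_\Phi=\nu_0^{\otimes R}$, with the least $R$ allowed by Lemma~\ref{lem:tensor}. That lemma gives (i) and (ii), and products preserve the Hessian bounds. The densities can be evaluated by Lemma~\ref{lem:density}(ii). Each block can be sampled by proposing a Gaussian point $x$ and accepting it with probability $(1\mp\kappa h(x))/2\ge1/3$. Truncating the Gaussian and the number of proposals at polynomial bounds, and using polynomially many bits of precision, makes the $W_1$ error at most $2^{-b}$. So both families are explicit. \qed

\section{Proofs of Section~\ref{sec:critics}}\label{app:critics}

We use the standard reduction from worst-case to average-case hardness for $\PSPACE$. It follows from the random self-reducibility of low-degree extensions \citep{bfnw} and Yao's XOR lemma \citep{gnw}; see also \citet{stv}.

\begin{proposition}[\citealp{bfnw,gnw}]\label{prop:average}
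There is a sequence of Boolean functions $F_n$ on $n^{O(1)}$ bits, computable in space polynomial in $n$, with the following property. Suppose that for some $C$ and all large $n$, a circuit of size $n^C$ agrees with $F_n$ on at least a fraction $\frac12+n^{-C}$ of the inputs. Then $\PSPACE\subseteq\Ppoly$.
\end{proposition}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:critics}.}}
Take the exclusive or of $F_n$ with one additional input bit. This preserves the property in Proposition~\ref{prop:average}, and it makes $\Pr(F_n=0)=1/2$. Let $\Phi_n$ be a QBF with free variables that defines $F_n$. Define $\mu_0$ from $\Phi_n$ by \eqref{eq:mu0}, and let $\mu_n=\mu_0^{\otimes R}$. Here $R$ is the least integer that is at least $n$ and is allowed by Lemma~\ref{lem:tensor} for $\eps_0=\kappa/(32L)$. As in the proof of Theorem~\ref{thm:gauss}, the measures $\mu_n$ are explicit and $\delta$-near-Gaussian, and $\VDC(\gamma_{d_n}\|\mu_n)\ge d_n^{1/2-\delta}$.

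\emph{(i) implies (ii).} Put $\beta=n^{-C}/R$. By \eqref{eq:hybrid}, there is a block such that $\bar u(x)=\E\,u_n(x,O)$ satisfies $\int\bar u\,d(\mu_0-\gamma_{d_0})\ge\beta$. Here $x$ is that block and $O$ collects the other blocks, each of which has law $\mu_0$ or $\gamma_{d_0}$. The integral equals $-\kappa c_0\Lambda_\sigma(\bar u)$, and $\kappa c_0\le1$. Since $\bar u$ is convex, \eqref{eq:corr} yields
\[
\E\big[(F_n(r)-\tfrac12)\Delta\big]\ge\beta,\qquad\Delta=\chi(z)\big(u_n(Y_\snk(z,S),O)-u_n(Y_\src(z,S),O)\big)\in[-2,2].
\]
The integrand is bounded by $1$. By Markov's inequality, the event $\|O\|>2\E\|O\|/\beta$ has probability at most $\beta/2$. We can therefore fix $S$, the bits of $z$ other than $r$, and a vector $O$ of polynomially bounded norm, so that the expectation over $r$ alone is at least $\beta/2$.

Hardwire approximations of these values into a circuit. Since $u_n$ is efficient and 1-Lipschitz, we obtain a circuit of polynomial size that computes a function $\tilde\Delta(r)\in[-2,2]$ within $\beta/2$ of $\Delta$. It satisfies $\E[(F_n-\frac12)\tilde\Delta]\ge\beta/4$. For $s$ uniform on $[-2,2]$ we have $\tilde\Delta=2\,\E_s\,\mathrm{sign}(\tilde\Delta-s)$. So for some threshold $s$,
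\[
\Pr\big(\mathbf 1\{\tilde\Delta(r)>s\}=F_n(r)\big)-\tfrac12=\E\big[(F_n(r)-\tfrac12)\,\mathrm{sign}(\tilde\Delta(r)-s)\big]\ge\beta/8.
\]
Proposition~\ref{prop:average} now gives $\PSPACE\subseteq\Ppoly$.

\emph{(ii) implies (i).} Approximate $\mu_n$ and $\gamma_{d_n}$ within $1/8$ in $W_1$ by circuits of polynomial size with polynomially bounded outputs. After rescaling, Theorem~\ref{thm:upper} gives a critic $u_n$ that is optimal for these approximations up to $1/4$. Its gap on the original measures is at least $\VDC(\gamma_{d_n}\|\mu_n)-3/4\ge1/4$. It can be evaluated in space polynomial in $n+b$, so under (ii) it is efficient.

Finally, we justify the remark that follows the theorem. Critics have Gaussian variance at most $1$, and $h$ has Gaussian mean zero. So Lemma~\ref{lem:density}(iii) and the Cauchy-Schwarz inequality give $\|h\|_{L^2(\gamma_{d_0})}\ge1/(32L)$. The function $-h/H$ of the first block is efficient and 1-Lipschitz, and it separates $\mu_n$ from $\gamma_{d_n}$ by at least $\kappa/(H(32L)^2)$. \qed

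\section{Proofs of Section~\ref{sec:other}}\label{app:other}

\noindent\textbf{\textit{Proof of Corollary~\ref{cor:other}.}}
Let $\mu_\pm$ on $[-1,1]^d$ be the measures constructed for Theorem~\ref{thm:main}. Either $\mu_-\preceq\mu_+$ or $\VDC(\mu_+\|\mu_-)\ge1$. In both cases they have the same mean, by Lemma~\ref{lem:complete}. Let $X\sim\mu_-$ and $Y\sim\mu_+$.

(i) Let $\lambda\in(\frac1{8d},\frac1{4d}]$ be a power of two, and let $\xi$ be an independent uniform sign. Let $\mu'_-$ and $\mu'_+$ be the laws of $(\lambda X,0)$ and $(\lambda Y,\xi)$. Then $\VDC(\mu'_+\|\mu'_-)$ is $0$ in the first case and at least $\lambda$ in the second. In the other direction, the absolute value of the last coordinate is a critic with gap $1$, so
\[
1\le\VDC(\mu'_-\|\mu'_+)\le W_1(\mu'_-,\mu'_+)\le\sqrt{1+4\lambda^2d}\le1+\lambda/2.
\]
Thus $d_{\mathrm{CT}}(\mu'_-,\mu'_+)$ is at most $1+\lambda/2$ in the first case and at least $1+\lambda$ in the second. Repeating every coordinate $R$ times is $\sqrt R$ times a linear isometry, so it multiplies $d_{\mathrm{CT}}$ by $\sqrt R$. For a polynomially large $R$ we have $\sqrt R\,\lambda/2>2(R(d+1))^{1/2-\delta}$, and the stated approximation distinguishes the two cases.

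(ii) For a critic $u$, the function $u(x)+\sum_jx_j$ is non-decreasing and convex, and $\sum_jx_j-u(x)$ is non-decreasing and concave. The means of $\mu_\pm$ agree. Hence $\mu_-\preceq\mu_+$ holds if and only if $\mu_+$ dominates $\mu_-$ in the increasing convex order, and if and only if $\mu_-$ dominates $\mu_+$ in second order.

(iii) Define an experiment $\mathcal E_+$ that outputs $Y$ together with a sign $\xi$. Under hypothesis $j\in[d]$, the sign has conditional mean $Y_j$. Under two further hypotheses, it is always $+1$ and always $-1$, respectively. Define $\mathcal E_-$ in the same way from $X$. All these laws have exact generators, because the coordinates are dyadic.

If $\mu_-\preceq\mu_+$, there is a coupling with $\E[Y|X]=X$ \citep{strassen}. The kernel that keeps $\xi$ and draws $X$ given $Y$ maps $\mathcal E_+$ to $\mathcal E_-$ under every hypothesis. So the deficiency is zero.

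Conversely, suppose that a kernel $K$ has total variation error at most $\eps$ under every hypothesis. Put
\[
\pi(x,y)=\mu_+(y)\,K\big((x,1)\mid(y,1)\big),\qquad\pi'(x,y)=\mu_+(y)\,K\big((x,1)\mid(y,-1)\big).
\]
We may assume that $K$ takes its values in a finite subset of $[-1,1]^d\times\{\pm1\}$. By the hypothesis $\xi\equiv1$, the marginals of $\pi$ are within $2\eps$ of $\mu_-$ and within $\eps$ of $\mu_+$ in $\ell_1$. By the hypothesis $\xi\equiv-1$, the mass of $\pi'$ is at most $\eps$. Hypothesis $j$ gives
\[
\sum_x\Big|\sum_y\pi(x,y)\frac{1+y_j}2+\sum_y\pi'(x,y)\frac{1-y_j}2-\mu_-(x)\frac{1+x_j}2\Big|\le2\eps.
\]
Together these imply $\sum_x|\sum_y\pi(x,y)(y_j-x_j)|\le10\eps$. Let $u$ be a critic with $u(0)=0$, so that $|u|\le\sqrt d$ on the cube, and let $\theta_x\in\partial u(x)$. Since $u(x)-u(y)\le\langle\theta_x,x-y\rangle$,
\[
\int u\,d(\mu_--\mu_+)\le3\eps\sqrt d+\sum_{x,y}\pi(x,y)\langle\theta_x,x-y\rangle\le13d\eps.
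\]
Hence $\VDC(\mu_+\|\mu_-)\ge1$ forces $\eps\ge1/(13d)$. \qed

\end{document}
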